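# The cost of iterating a classifier for binary data with many classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-bit measurements are an economical way to tell classes apart: about $2\log_2G$ random hyperplanes distinguish $G$ orthogonal points. We ask whether this economy survives when class scores are measured and classified again, as in the iterative method of Molitor and Needell. We take each class to be a point mass, all of equal mass, and fix the number of levels. For $G$ orthogonal masses, the least number of measurements giving error-free classification is $\Theta(\log G)$ for one application, $\Theta(\log^2G)$ for two, and $G^{6/7+o(1)}$ for three. No arrangement of the masses allows two applications to succeed with $O(\log G)$ measurements. With unlimited measurements and large $G$, the scores of orthogonal masses alternate forever between nearly parallel and nearly orthogonal configurations. Increasing the number of levels to order $\log G$ restores a logarithmic measurement cost for well-separated masses.

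## 1 Introduction

We study how many classes an iterated classifier can keep apart when each stage sees only binary measurements. The simple classification method for binary data (SCB) of Needell, Saab and Woolf [6] turns the sign pattern of a point into a vector of class scores. Molitor and Needell [5] introduced an iterative version (ISCB), in which the scores are measured by new random hyperplanes and classified again. Their experiments show improved accuracy with up to ten classes, while their analysis treats two. Its starting point is that two equal point masses, once separated, receive orthogonal scores and remain separated at every later application [5, Section 5.1]. It is natural to ask whether $G$ mutually orthogonal masses are preserved in the same way.

The cost of a single application is understood. Describing classes by short binary words is the idea behind output codes [1, 4]. Papageorgiou et al. [7] recently showed that about $2\log_2G$ random hyperplanes are necessary and sufficient to give distinct words to $G$ Gaussian centers in high dimension. Repeated random layers have been studied through the map that they induce on correlations [2, 9]. For a coordinatewise activation this map is nondecreasing on $[0,1]$, and random sign layers drive non-collinear inputs toward orthogonality [3]. In ISCB a trained scoring step lies between the sign layers, and we find that it changes the behavior completely. We are not aware of an earlier analysis of ISCB with many classes.

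### 1.1 Contribution

Consider $G$ orthogonal point masses of equal mass and a fixed number of levels. Let $m_K$ be the least number of measurements per application for which $K$ applications make no error with probability at least $1/2$. The first entry below is the birthday problem, as in [7]. We prove the other two.

| Applications $K$ | 1 | 2 | 3 |
|---|---|---|---|
| Measurements $m_K$ | $(2+o(1))\log_2G$ | $\Theta(\log^2G)$ | $G^{6/7+o(1)}$ |

We also determine the error below the last threshold. With $m=G^{\alpha+o(1)}$ measurements and $0<\alpha<6/7$, the first two applications are perfect with high probability, while the third misclassifies a fraction $m^{-2/3+o(1)}$ of the classes.

Some loss is unavoidable. For arbitrary equal point masses and a fixed number of levels, two applications need at least $(\log G)^{4/3-o(1)}$ measurements. For one level, suitable binary data attain this exponent.

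Behind these thresholds is an oscillation. Orthogonal inputs are split evenly by hyperplanes, which makes their scores nearly parallel. Nearly parallel inputs are often split very unevenly, and the smallest pieces dominate the next scores. For equicorrelated masses and unlimited measurements, we prove that the correlation map tends to a decreasing step function with its jump at $2/3$. Finally, we show that order $\log G$ levels prevent the loss of well-separated classes.

### 1.2 Organization

Section 2 recalls the two methods and specializes them to point masses. Sections 3.1 and 3.2 treat two applications, Section 3.3 treats three, and Section 3.4 treats unlimited measurements. Section 4 concerns additional levels. Each derivation ends with the theorem that it proves, and the longer calculations are in the appendices.

## 2 Classification of point masses using binary data

The classes are indexed by $[G]=\{1,\dots,G\}$. Throughout, the training and test data of each class are concentrated at a single point, and all classes have equal mass. The binary data form a matrix $Q\in\{\pm1\}^{m\times G}$, whose $g$th column is the *code* of class $g$. Unless it is supplied directly, $Q=\operatorname{sign}(AX)$, where the columns of $X$ are the point masses and $A$ has independent standard Gaussian entries.

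Limits are taken as $G\to\infty$, and "with high probability" means with probability $1-o(1)$. When the number of levels is fixed, constants may depend on it.

### 2.1 Simple classification (SCB)

At each level $\ell=1,\dots,L$, where $L\le m$, the method uses $m$ tuples $\Lambda\subseteq[m]$ of size $\ell$. The first level uses every hyperplane once. The tuples at higher levels are independent and uniform. If $P_j$ training points of class $j$ have a given sign pattern on $\Lambda$, the membership index of [6] gives class $g$ the value
$$\frac{P_g}{\sum_jP_j}\cdot\frac{\sum_j|P_g-P_j|}{\sum_jP_j}.$$
The score vector of a point is the sum of these values over all tuples. The prediction is its largest coordinate, with ties broken by a fixed rule.

Call the set of classes sharing a sign pattern on $\Lambda$ a *cell*, and write $C_\Lambda(g)$ for the cell containing $g$. For equal point masses, the score of class $g$ is
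$$x_g=\sum_\Lambda w(|C_\Lambda(g)|)\,\mathbf 1_{C_\Lambda(g)}\in\mathbb R^G,\qquad w(k)=\frac{G-k}{k^2}.\tag{1}$$
Only *proper* cells, those different from $[G]$, contribute. We count cells with multiplicity. A cell of size $k$ contributes a vector of $\ell_1$ norm at most $G/k$ and Euclidean norm at most $Gk^{-3/2}$. If $k\le G/2$, the Euclidean norm is at least $Gk^{-3/2}/2$.

### 2.2 Iterative classification (ISCB)

Each later application receives the codes $\operatorname{sign}(Ax_g)$, where the $x_g$ are the previous scores and $A$ is a fresh $m\times G$ Gaussian matrix. It also draws fresh tuples. In [5], the rows of $A$ are required to have entries of both signs. This discards a set of probability $2^{1-G}$, consisting of hyperplanes that separate no two scores. The restriction is negligible for large $G$, and we omit it.

A Gaussian hyperplane separates vectors at angle $\theta$ with probability $\theta/\pi$. Therefore
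$$1-m\theta/\pi\le\mathbb P(\text{the two vectors receive the same code})\le e^{-m\theta/\pi}.\tag{2}$$

By (1), $x_g(g)\ge x_g(h)$, with equality exactly when $g$ and $h$ have the same code. Classes with the same code have the same score, so exactly one of them is classified correctly. If the $K$th application receives $N_K$ distinct codes, its error rate is thus
$$e_K=1-N_K/G.$$
Equal codes stay equal, so $e_K$ is nondecreasing in $K$. For orthogonal masses the first codes are independent and uniform on $\{\pm1\}^m$, which gives the value of $m_1$ stated above.

## 3 Theoretical analysis

### 3.1 Two applications to orthogonal point masses

Suppose that the masses are orthogonal and that, for a fixed $\varepsilon>0$,
$$m\to\infty,\qquad m\le G^{1-\varepsilon},\qquad L=o(\log m).\tag{3}$$
Let $u=G^{-1/2}\mathbf 1$, and write the first score of class $g$ as a positive multiple of $u+y_g$ with $y_g\perp u$. Appendix A shows that, with high probability, there is a number $s=m^{-1/2+o(1)}$ such that, uniformly in $g\ne h$,
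$$\|y_g\|=(1+o(1))s,\tag{4}$$
$$\langle y_g,y_h\rangle=o(s^2)\qquad\text{provided that }m\ge(\log G)^{3/2}.\tag{5}$$
For fixed $L$ we have $s=\Theta(m^{-1/2})$. In other words, the first scores form a small, nearly regular simplex around the diagonal. We condition on such an outcome and put $M=ms$.

Let $a_i$ be the $i$th normal vector of the second application. The corresponding bit of class $g$ is
$$\operatorname{sign}(Z_{ig}-t_i),\qquad Z_{ig}=\langle a_i,y_g\rangle/s,\quad t_i=-\langle a_i,u\rangle/s.\tag{6}$$
The thresholds $t_i$ and the Gaussian vectors $Z_i=(Z_{ig})_g$ are all independent. Each $t_i$ has law $N(0,s^{-2})$, whose density is at most $s$.

Now fix $L$. Under (4) and (5), the angle between any two first scores is $(\sqrt2+o(1))s$. By (2), $\mathbb P(e_2>0)\le G^2e^{-M/\pi}$. This tends to zero once $m$ exceeds a large multiple of $\log^2G$.

For the converse, let $F_g$ be the set of bits in which the code of class $g$ differs from that of $u$. For $F\subseteq[m]$, define $W(F)=\sum_{i\in F}t_i^2$. Membership of $i$ in $F_g$ requires $|t_i|\le|Z_{ig}|$, and
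$$\mathbb E\big[t_i^{2j}\mathbf 1\{|t_i|\le|Z_{ig}|\}\big]\le2s\,\mathbb E|Z_{ig}|^{2j+1}=O(s),\qquad j=1,2.$$
Hence $W(F_g)$ has mean and variance $O(M)$. The same is true of $\sum_ie^{-t_i^2}$. By the inequalities of Chebyshev and Markov, there is a constant $B$ such that, with high probability, $\sum_ie^{-t_i^2}\le BM$ and all but $o(G)$ classes have $W(F_g)\le BM$. The number of codes available to those classes is at most
$$\sum_{F\subseteq[m]}e^{BM-W(F)}=e^{BM}\prod_i(1+e^{-t_i^2})\le e^{2BM}.$$
This is at most $\sqrt G$ when $m$ is at most a small multiple of $\log^2G$. The argument does not use (5), and for $m\le\frac12\log G$ we may simply use $N_2\le2^m$. We have proved the following.

**Theorem 1.** *Fix $L$ and $\varepsilon>0$, and consider $G$ orthogonal point masses of equal mass. There are constants $c_1,c_2>0$, depending only on $L$, with the following properties. If $m\le c_1\log^2G$, then $e_2\to1$ in probability. If $c_2\log^2G\le m\le G^{1-\varepsilon}$, then $e_2=0$ with high probability.*

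For $3\log_2G\le m\le c_1\log^2G$, one further application therefore turns a perfect classifier into one of vanishing accuracy.

### 3.2 Two applications to arbitrary point masses

We next ask whether a better arrangement of the classes avoids this loss. Fix $L$, and let the binary data and the first tuples be arbitrary. There are at most $J=2^{L+1}m$ proper cells. We may assume that there is at least one, since otherwise $N_2=1$. In this subsection we use the normalized norm $\|v\|_*^2=G^{-1}\sum_jv(j)^2$.

Rescale each first score $x_g$ so that its entries have mean one. Then $\|x_g\|_*\ge1$, and $x_g$ is a convex combination of the vectors $v_C=(G/|C|)\mathbf 1_C$ with $C\ni g$. The weights are proportional to $|C|w(|C|)$, and $\|v_C\|_*^2=G/|C|$.

Call a cell small if $|C|\le Gm^{-1/4}$, and let $\delta\in(0,1)$. By averaging, all but $\delta G$ classes belong to at most $Jm^{-1/4}/\delta$ small cells. For such a class write
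$$x_g=(1-\tau)v+\tau v',\qquad 0\le\tau\le1,$$
where $v$ and $v'$ are the convex combinations over its small and its remaining cells. An empty combination is taken to be zero. The vector $v$ is determined by the list of small cells containing $g$.

We approximate $v'$ by Maurey's empirical method [8]. Sample $d=\lceil m^{3/4}\rceil$ of its constituent vectors independently according to their weights. Their average $v''$ satisfies
$$\mathbb E\|v'-v''\|_*^2\le m^{1/4}/d\le m^{-1/2}.$$
For some choice of the sample, $x_g$ is therefore within distance $m^{-1/4}$ of the planar cone generated by $v$ and $v''$. In each possible cone, choose $2m$ directions that approximate all its directions to within angle $1/m$. We obtain a list of at most
$$2m\,(J+1)^{d+Jm^{-1/4}/\delta}$$
directions, and all but $\delta G$ scores are within angle $\pi m^{-1/4}$ of a member of the list.

The second code of such a score differs from the code of its listed direction in at most $m^{3/4}$ places on average. It differs in more than $m^{3/4}/\delta$ places with probability at most $\delta$. A Hamming ball of this radius has at most $(m+1)^{m^{3/4}/\delta}$ elements. Consequently, for $m\ge2$,
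$$\mathbb E[1-e_2]\le2\delta+G^{-1}\exp\!\big(O(\delta^{-1}m^{3/4}\log m)\big).\tag{7}$$

Sparse random codes show that the exponent $3/4$ is correct. Take $L=1$, $m=\lceil(B\log G)^{4/3}\rceil$ and $q=m^{-1/4}$. Let the entries of $Q$ equal $+1$ independently with probability $q$. Put $C_i=\{g:Q_{ig}=1\}$ and $f_i=\mathbf 1_{C_i}-(|C_i|/G)\mathbf 1$. For a large constant $B$, Chernoff bounds give the following with high probability.

- Each class lies in at most $2mq$ of the $C_i$.
- For each $g\ne h$, at least $mq/2$ indices satisfy $g\in C_i$ and $h\notin C_i$.
- We have $|C_i|=(1+o(1))qG$, and the normalized Gram matrix of the $f_i$ is $q(I+o(1))$ in operator norm. Entrywise estimates suffice here, because $m$ is polylogarithmic in $G$.

Fix such a matrix $Q$. With the scaling of (1),
$$Gx_g=\mu_g\mathbf 1+\sum_i\beta_{ig}f_i,\qquad m/3\le\mu_g\le3m,$$
where $\beta_{ig}=(1+o(1))q^{-2}$ if $g\in C_i$ and $\beta_{ig}=-(1+o(1))q$ otherwise. The vectors $\mu_g^{-1}\sum_i\beta_{ig}f_i$ are orthogonal to $\mathbf 1$ and have squared norm $O(m^{-1/2})$. Their pairwise squared distances are at least
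$$(1-o(1))\,q\cdot\frac{mq}2\cdot\Big(\frac{q^{-2}}{3m}\Big)^2=\frac{1-o(1)}{18\sqrt m}.$$
All angles between scores are thus at least $m^{-1/4}/5$. By (2), the second codes are distinct with high probability if $B$ is large.

**Theorem 2.** *Fix $L$. Inequality (7) holds for all binary data describing $G$ point masses of equal mass. In particular, whatever the data, $e_2\to1$ in probability if $m=o\big((\log G/\log\log G)^{4/3}\big)$. For $L=1$, there are directly supplied binary data with $m=O(\log^{4/3}G)$ for which $e_2=0$ with high probability.*

### 3.3 Three applications to orthogonal point masses

We return to orthogonal masses, and assume (3) and $m\ge(\log G)^{3/2}$. Passing to subsequences, we may suppose that $m=G^{\alpha+o(1)}$ with $0\le\alpha<1$. We condition on (4) and (5). In this subsection, $x_g$ denotes the *second* score.

We write $a\lesssim b$ for $a\le G^{o(1)}b$, and let $\eta>0$ be a constant that is sufficiently small in terms of $\alpha$. The relevant scales are
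$$\kappa=G/M,\qquad\Delta=G\kappa^{-3/2},\qquad k_*=\kappa m^{-2/3}=G^{1-7\alpha/6+o(1)}.$$
Informally, the smallest cell containing a typical class has size about $\kappa$ and contributes a vector of norm about $\Delta$. A cell of size $k_*$ contributes $Gk_*^{-3/2}=m\Delta$. Smaller cells dominate the scores of their members so strongly that $m$ hyperplanes cannot tell those members apart. Such cells can contain several classes when $\alpha<6/7$. We now make this precise.

**The hyperplanes that matter.** Let $T=3\sqrt{\log G}$, and call hyperplane $i$ *active* if $|t_i|\le T$ in (6). With high probability $|Z_{ig}|<T$ for all $i$ and $g$, so that inactive hyperplanes separate no classes. We may therefore analyze the process in which their bits are replaced by constants.

Call a tuple *compound* if it contains at least two active hyperplanes. The expected number of active hyperplanes is at most $2TM\lesssim M$. The expected number of compound tuples is at most $L^3m(2sT)^2\lesssim1$. By Markov's inequality, these counts are $\lesssim M$ and $\lesssim 1$ with high probability. As in Appendix A, every hyperplane lies in at most $L^2\log m$ tuples with high probability. The number of proper cells is then at most some $J\lesssim M$, for all values of the $Z_i$.

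Put $p_i=e^{-t_i^2/2}$. For $1\le k\le G/2$, let $I(k)$ be the set of $i$ that lie in no compound tuple and satisfy
$$t_i>0,\qquad k\le Gp_i\le2k.$$
These inequalities define a subinterval of $[0,T]$ of length at least $(\log2)/T$. Since $sT\le m^{-1/6+o(1)}$, the density of $t_i$ there is at least $s/3$. The number of thresholds in the interval is thus binomial with mean $\Omega(M/T)\to\infty$. Each of them lies in a compound tuple with probability at most $2sTL^3\log m=o(1)$. Hence, for a given $k$, the set $I(k)$ is nonempty and of size $\gtrsim M$ with high probability.

We will use two values of $k$. We condition on thresholds and tuples with all the properties above, which leaves the $Z_i$ independent. For $i\in I(k)$, let $C_i=\{g:Z_{ig}\ge t_i\}$. Let $x_g^{(i)}$ be the part of (1) coming from tuples that do not contain $i$. This vector is independent of $Z_i$.

**Two counting estimates.** Gaussian tail bounds give $e^{-t^2/2}\lesssim\mathbb P(Z_{ig}\ge t)\lesssim e^{-t^2/2}$ for $0\le t\le T$. Appendix B proves that, for any fixed $D\subseteq[G]$ with $|D|\ge G/2$, with probability $1-G^{-\omega(1)}$,
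$$\#\{j\in D:Z_{ij}>t\}\ge G^{1-\eta}e^{-t^2/2}\quad\text{for all }t\ge0\text{ with }G^{1-\eta}e^{-t^2/2}\ge1.\tag{8}$$
The same holds for $-Z_i$.

The second estimate is deterministic. For every $k>0$,
$$\#\{g:\|x_g\|>Gk^{-3/2}\}\le2Jk.\tag{9}$$
Indeed, cells of size at most $k$ cover at most $Jk$ classes. The norms of the contributions of larger cells, summed over all classes, total at most $JGk^{-1/2}$, so Markov's inequality excludes at most $Jk$ further classes. Since $0\le x_g^{(i)}\le x_g$ entrywise, (9) also holds for $x_g^{(i)}$.

**Classes that merge.** Suppose that $\alpha<6/7$, and take $k=G^{-5\eta}k_*$. For $i\in I(k)$, let
$$B_i=\{g:\|x_g^{(i)}\|>G^{3\eta}\Delta\}.$$
Applying (9) at the scale $G^{-2\eta}\kappa$ gives $|B_i|\lesssim G^{1-2\eta}$. Since $B_i$ is independent of $Z_i$,
$$\mathbb E|C_i|\lesssim k,\qquad\mathbb E|C_i\cap B_i|\lesssim G^{-2\eta}k.$$
Call $i$ *good* if $|C_i|\le G^\eta k$ and $|C_i\setminus B_i|\ge G^{-\eta}k/2$. By (8) and Markov's inequality, each $i\in I(k)$ is good with probability $1-o(1)$. With high probability there are therefore $n\gtrsim M$ good indices.

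Let $i$ be good and $g\in C_i$. The tuples containing $i$ contribute to $x_g$ a multiple of $\mathbf 1_{C_i}$. The first-level tuple alone contributes norm at least
$$\tfrac12G(G^\eta k)^{-3/2}=\tfrac12G^{6\eta}m\Delta.$$
It follows that $g\in B_{i'}$ for every $i'\ne i$, so the sets $C_i\setminus B_i$ for good $i$ are disjoint. Moreover, for $g\in C_i\setminus B_i$, the angle between $x_g$ and $\mathbf 1_{C_i}$ is at most $\pi G^{-3\eta}/m$. By (2), their third codes agree except with probability $G^{-3\eta}$.

With high probability, at least $nG^{-\eta}k/4$ classes thus share at most $n$ codes. Since $G^{-\eta}k\to\infty$ and $Mk_*=Gm^{-2/3}$, we obtain
$$e_3\gtrsim G^{-6\eta}m^{-2/3}.\tag{10}$$

**Classes that stay apart.** Suppose that $\alpha>0$. Appendix B shows that, with high probability, for all $g\ne h$,
$$\|x_g\|\lesssim G^{1+\eta},\qquad\|(x_g-x_h)_+\|\ge G^{-4\eta}\Delta/16,\tag{11}$$
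where $(\cdot)_+$ is the entrywise positive part. If $\|x_g\|\le\|x_h\|$, then $x_g/\|x_g\|-x_h/\|x_h\|\ge(x_g-x_h)/\|x_g\|$ entrywise. An angle is at least its chord, so
$$\angle(x_g,x_h)\ge\frac{G^{-4\eta}\Delta}{16\min(\|x_g\|,\|x_h\|)}.\tag{12}$$

If $\alpha>6/7$, then (11) and (12) give
$$m\,\angle(x_g,x_h)\gtrsim G^{-5\eta}m\kappa^{-3/2}=G^{7\alpha/4-3/2-5\eta+o(1)}.$$
The exponent is positive for small $\eta$. By (2) and a union bound, all third codes are distinct with high probability.

If $0<\alpha<6/7$, apply (9) at the scale $G^{4\eta}k_*$. Apart from $\lesssim G^{1+4\eta}m^{-2/3}$ exceptions, every class has $\|x_g\|\le G^{-6\eta}m\Delta$. By (12), such a score makes an angle of at least $G^{2\eta}/(16m)$ with every other score. With high probability each of these classes has a code of its own, so $e_3\lesssim G^{4\eta}m^{-2/3}$. For $\alpha=0$ this upper bound is trivial. Together with (10), and since $\eta$ is arbitrarily small, this proves our main result.

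**Theorem 3.** *Consider $G$ orthogonal point masses of equal mass. Fix $\varepsilon>0$, and suppose that $m\ge(\log G)^{3/2}$ and $L=o(\log m)$.*

1. *If $m\le G^{6/7-\varepsilon}$, then for every fixed $\delta>0$, with high probability,*
$$G^{-\delta}m^{-2/3}\le e_3\le G^{\delta}m^{-2/3}.$$
2. *If $G^{6/7+\varepsilon}\le m\le G^{1-\varepsilon}$, then $e_3=0$ with high probability.*

For fixed $L$, smaller values of $m$ already fail at the second application by Theorem 1. Hence $m_3=G^{6/7+o(1)}$, and $m_K\ge G^{6/7-o(1)}$ for every $K\ge3$.

### 3.4 Symmetric data and unlimited measurements

We now remove the sampling error by replacing each score $x_g/m$ with its expectation, which is its limit as $m\to\infty$. Fix $L$, and suppose that the inputs are unit vectors with a common inner product $\rho\in[0,1)$. The bits of one hyperplane are distributed as $\operatorname{sign}(Z_g-t)$, where the $Z_g$ are independent standard Gaussians and, independently,
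$$t\sim N(0,\sigma^2),\qquad\sigma^2=\rho/(1-\rho).$$

By symmetry, each score has a value $a$ in its own coordinate and a value $b\in[0,a)$ elsewhere. The normalized scores thus have a common inner product $F_G(\rho)\in[0,1)$, given by
$$F_G(\rho)=\frac{2ab+(G-2)b^2}{a^2+(G-1)b^2}=1-\frac{(a-b)^2}{a^2+(G-1)b^2}.$$
Put $S=a+(G-1)b$. The denominator is at least $S^2/G$, and we have $a\le S$ and $b\le2S/G$. Therefore
$$1-F_G(\rho)\le G(a/S)^2,\qquad F_G(\rho)\le8(S/a)^2/G.\tag{13}$$

Let $\mathcal C_\ell$ be the partition of the classes by $\ell$ independent hyperplanes. Averaging (1) over $g$ gives
$$a=\sum_{\ell\le L}\mathbb E\sum_{C\in\mathcal C_\ell}\Big(\frac1{|C|}-\frac1G\Big),\qquad S=\sum_{\ell\le L}\mathbb E\big(|\mathcal C_\ell|-1\big).$$
If $P$ is the probability that one hyperplane separates some pair of classes, then $P\le S\le L^22^LP$.

Suppose first that $\rho\le2/3-\delta$. Then $P\ge\arccos(2/3)/\pi$. Given the thresholds, the number $k$ of classes with a given sign pattern is binomial with parameters $G$ and $q=\prod_i\Phi(\pm t_i)$, where $\Phi$ is the Gaussian distribution function. Since $1/k\le2/(k+1)$ for $k\ge1$,
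$$\mathbb E[k^{-1}\mathbf 1\{k\ge1\}\mid q]\le\min\{1,2/(Gq)\}\le(2/(Gq))^\beta,\qquad0\le\beta\le1.$$
The bound $\Phi(-|t|)\ge c\,e^{-t^2/2}/(1+|t|)$ shows that $\mathbb E\,\Phi(t)^{-\beta}$ is bounded when $\beta\sigma^2$ stays below a constant less than one. Here $\sigma^2$ stays below a constant less than $2$, so some fixed $\beta>1/2$ is admissible. If $\rho\le1/3$, we can take $\beta=1$. Thus $a=O(G^{-\beta})$, and (13) gives
$$1-F_G(\rho)=O(G^{1-2\beta}).\tag{14}$$

Suppose next that $\rho\ge2/3+\delta$. The thresholds with $1/G\le\Phi(-t)\le2/G$ form a subinterval of $[0,\sqrt{2\log G}]$ of length $\Omega(1/\sqrt{\log G})$. On it, the density of $t$ is $\Omega(G^{-1/\sigma^2}/\sigma)$, and exactly one $Z_g$ exceeds $t$ with probability bounded away from zero. Hence
$$a=\Omega\Big(\frac{G^{-1/\sigma^2}}{\sigma\sqrt{\log G}}\Big),\qquad\text{while}\qquad P\le\frac{\mathbb E(\max_gZ_g-\min_gZ_g)}{\sigma\sqrt{2\pi}}=O\Big(\frac{\sqrt{\log G}}\sigma\Big).$$
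Now (13) gives
$$F_G(\rho)=O(G^{2/\sigma^2-1}\log^2G),\tag{15}$$
which tends to zero because $\sigma^2$ stays above a constant greater than $2$. When the input $\rho$ is itself an output satisfying (14), the factor $G^{2/\sigma^2}$ is bounded. Applying (14) and (15) in turn yields the following.

**Theorem 4.** *Fix $L$ and $\delta\in(0,1/3)$. For equicorrelated point masses of equal mass and unlimited measurements, $F_G\to1$ uniformly on $[0,2/3-\delta]$ and $F_G\to0$ uniformly on $[2/3+\delta,1)$. There is a constant $c$ such that, for all sufficiently large $G$ and every $\rho_0$ in either interval, the iterates $\rho_K=F_G(\rho_{K-1})$ alternate for all $K\ge2$ between*
$$[0,\ cG^{-1}\log^2G]\qquad\text{and}\qquad[1-c/G,\ 1).$$
*In particular, the angles between the scores of orthogonal masses do not converge as $K\to\infty$.*

## 4 Using levels to preserve the classes

The losses above come from cells that contain several classes. With enough levels, most cells are singletons. Suppose that
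$$4\left\lceil\frac{\log(8G)}{\log(4/3)}\right\rceil\le L\le m,\tag{16}$$
and that the inputs to an application have pairwise angles of at least $\pi/3$.

By Hoeffding's inequality, a given pair is separated by at least $m/4$ hyperplanes except with probability $e^{-m/72}$. Suppose that this holds for all pairs. A tuple at a level $\ell>L/4$ then fails to isolate a given class $g$ with probability at most $G(3/4)^\ell\le1/8$. There are at least $3Lm/4$ such tuples, and they are independent. At least two thirds of them isolate $g$, again except with probability at most $e^{-m/72}$.

In that case $x_g(g)\ge(G-1)Lm/2$. At most $Lm/2$ tuples contribute to the other coordinates, and each contributes a vector of norm at most
$$\max_{k\ge2}w(k)\sqrt{k-1}\le(G-1)/4.$$
Thus $x_g$ is within angle $\arctan(1/4)<\pi/12$ of the $g$th coordinate axis. The scores again have pairwise angles of at least $\pi/3$, and the argument can be repeated. Each application involves $\binom G2+G\le G^2$ exceptional events.

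**Theorem 5.** *Consider $G\ge2$ point masses of equal mass with pairwise angles of at least $\pi/3$. Under (16), for every $K$,*
$$\mathbb P(e_K>0)\le KG^2e^{-m/72}.$$

With $O(\log G)$ levels, $O(\log(KG))$ measurements therefore suffice for $K$ applications. For orthogonal masses and $m=G^{\alpha+o(1)}$ with $0<\alpha<6/7$, Theorem 3 shows that $o(\log G)$ levels do not suffice even for $K=3$.

## 5 Conclusion

We have shown that the preservation of two orthogonal point masses by ISCB does not extend to many classes at a fixed number of levels. The measurement cost of error-free classification rises from logarithmic to polynomial within three applications, and with unlimited measurements the class geometry oscillates. A logarithmic number of levels keeps well-separated masses apart.

The negative results are asymptotic in $G$ and concern point masses, for which iteration has no errors that it could correct. They do not conflict with the gains observed in [5] on image data. We have not determined $m_K$ for $K\ge4$, nor whether some arrangement of the masses can survive many applications with a fixed number of levels and $G^{o(1)}$ measurements.

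## Appendix A. Detailed calculations for Section 3.1

We prove (4) and (5) under (3).

**The tuples.** Let $d_i$ be the number of tuples containing $i$. It is a sum of independent Bernoulli variables of total mean at most $L^2$. By a Chernoff bound, $\max_id_i\le L^2\log m$ with high probability.

For fixed $L$ we also have $\sum_id_i^2=O(m)$ with high probability. To see this, write $\sum_id_i^2=\sum_{\Lambda,\Lambda'}|\Lambda\cap\Lambda'|$. The diagonal terms and the terms involving a first-level tuple have a deterministic sum $O(m)$. The remaining terms, indexed by unordered pairs, are pairwise independent and have first and second moments $O(1/m)$. Chebyshev's inequality gives the claim.

Fix tuples with these properties. For $S\subseteq[m]$, define
$$\lambda_S=\sum_{\Lambda\supseteq S}(2^{|\Lambda|}-1),\qquad V=\sum_{S\ne\emptyset}\lambda_S^2,\qquad s=\sqrt V/\lambda_\emptyset.$$
At most $2^{L+1}m$ of the $\lambda_S$ are nonzero. Furthermore,
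$$m\le\lambda_\emptyset\le2^{L+1}m,\qquad\lambda_{\{i\}}\ge1,\qquad\sum_{S\ni i}\lambda_S\le4^Ld_i=m^{o(1)}.$$
It follows that $m\le V\le16^L\sum_id_i^2$. Hence $s=m^{-1/2+o(1)}$, and $s=\Theta(m^{-1/2})$ for fixed $L$.

**The scores.** The entries of $Q$ are independent uniform signs. Put $\gamma=2^L\sqrt{(\log G)/G}$, which is $o(s)$ by (3). By Hoeffding's inequality, with high probability every cell at every level $\ell$ has size $2^{-\ell}G(1+O(\gamma))$. Its weight is then $G^{-1}2^\ell(2^\ell-1)(1+O(\gamma))$.

Define $\chi_S\in\mathbb R^G$ by $\chi_S(j)=\prod_{i\in S}Q_{ij}$. Then
$$\mathbf 1_{C_\Lambda(g)}=2^{-|\Lambda|}\sum_{S\subseteq\Lambda}\chi_S(g)\chi_S.$$
All terms of (1) are nonnegative. Up to an entrywise factor $1+O(\gamma)$, the first score is therefore a positive multiple of $u+z_g$, where
$$z_g=\frac1{\lambda_\emptyset}\sum_{S\ne\emptyset}\lambda_S\,\chi_S(g)\,\frac{\chi_S}{\sqrt G}.$$

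We use the matrix Chernoff inequality [11]. It states that the average of $G$ independent positive semidefinite $d\times d$ matrices, each with mean $I$ and norm at most $R$, is within $\delta\in(0,1)$ of $I$ in operator norm except with probability $2de^{-\delta^2G/(3R)}$. The Gram matrix of the vectors $\chi_S/\sqrt G$ with $\lambda_S\ne0$, including $S=\emptyset$, is such an average, with $d=R\le G^{1-\varepsilon+o(1)}$. It is thus $I+o(1)$ with high probability. Uniformly in $g$ and $h$, we obtain
$$\langle z_g,u\rangle=o(s),\qquad\langle z_g,z_h\rangle=\lambda_\emptyset^{-2}\sum_{S\ne\emptyset}\lambda_S^2\chi_S(g)\chi_S(h)+o(s^2).$$
In particular $\|z_g\|=(1+o(1))s$ and $\|y_g-z_g\|=o(s)$, which proves (4).

For $g\ne h$, the last sum is a mean-zero function of the $m$ independent signs $Q_{ig}Q_{ih}$. Changing one sign changes it by at most $2(4^Ld_i)^2=m^{o(1)}$. By the bounded differences inequality, with high probability its absolute value is at most $m^{1/2+o(1)}\sqrt{\log G}$ for all pairs. If $m\ge(\log G)^{3/2}$, this is at most $m^{5/6+o(1)}=o(V)$, which proves (5).

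## Appendix B. Detailed calculations for Section 3.3

**Proof of (8).** Slepian's inequality [10] states that, of two centered Gaussian vectors with equal variances, the one with entrywise smaller covariances has the stochastically larger maximum. The coordinates of $Z_i$ have variances $1+o(1)$ and correlations at most some positive $\delta=o(1)$. After standardizing, the maximum over any block of coordinates therefore dominates
$$\sqrt\delta\,\xi_0+\sqrt{1-\delta}\,\max_j\xi_j,$$
where the $\xi_j$ are independent standard Gaussians.

Let $\beta'\le1-\eta/2$ be a positive multiple of $\eta/4$. Choose at least $G^{1-\beta'}/8$ disjoint blocks in $D$, each of size $\lceil G^{\beta'}\rceil$. In one block, $\max_j\xi_j$ exceeds $\sqrt{2(\beta'-\eta/8)\log G}$ except with probability $\exp(-G^{\eta/8-o(1)})$. For each fixed $c>0$, we also have $\mathbb P(\sqrt\delta\,\xi_0<-c\sqrt{\log G})=G^{-\omega(1)}$. With probability $1-G^{-\omega(1)}$, for each of the finitely many $\beta'$, every block thus contains a coordinate of $Z_i$ exceeding $\sqrt{2(\beta'-\eta/4)\log G}$.

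Given $t$ as in (8), write $e^{-t^2/2}=G^{-\beta}$ with $0\le\beta\le1-\eta$, and choose $\beta'\in[\beta+\eta/4,\beta+\eta/2]$. At least $G^{1-\beta'}/8\ge G^{1-\beta-\eta}$ coordinates exceed $t$, as required. The probability bound is uniform in $D$.

**The norm bound in (11).** We first show that, with high probability, for all $g$ and for both $k=1$ and $k=\kappa$,
$$\sum_{\text{proper }C\ni g}\min\{1,k/|C|\}\lesssim G^\eta.\tag{17}$$
Compound tuples contribute $\lesssim1$. Every other proper cell is one side of an active hyperplane, and each hyperplane occurs $\lesssim1$ times.

Call the side of hyperplane $i$ that contains $u$ its near side, and the other its far side. Apply (8) with $D=[G]$ to all $\pm Z_i$. Every near side then has at least $G^{1-\eta}$ classes, so near sides contribute $\lesssim MkG^{\eta-1}\le G^\eta$. A nonempty far side has at least $G^{1-\eta}p_i$ classes. Far sides therefore contribute $\lesssim G^\eta Y_g$, where
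$$Y_g=\sum_{i\text{ active}}\mathbf 1\{g\text{ is on the far side of }i\}\min\{1,k/(Gp_i)\}.$$
The summands are independent and lie in $[0,1]$. The $i$th indicator has mean $\lesssim p_i$, so $\mathbb EY_g\lesssim Mk/G\le1$. A Chernoff bound gives $Y_g\le(1+\mathbb EY_g)\log G$ except with probability $G^{-\omega(1)}$. This proves (17). Taking $k=1$, we find
$$\|x_g\|\le G\sum_{\text{proper }C\ni g}|C|^{-3/2}\lesssim G^{1+\eta}.$$

**The separation bound in (11).** Assume that $0<\eta<\alpha/20$, and put $\tau=G^{2\eta}/\kappa$. By (17) with $k=\kappa$, the cells of size at most $\kappa$ that contain $h$ cover $\lesssim G^\eta\kappa=o(G)$ classes. The other cells contribute to $x_h$ a vector of $\ell_1$ norm $\lesssim G^{1+\eta}/\kappa$, which exceeds $\tau$ in only $o(G)$ coordinates. Hence, for all $h$ and $i$, the set
$$D_{h,i}=\{j:x_h^{(i)}(j)\le\tau\}$$
has at least $G/2$ elements whenever (17) holds.

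Let $I=I(G^\eta\kappa)$. The set $D_{h,i}$ is independent of $Z_i$, so we may apply (8) conditionally on it whenever $|D_{h,i}|\ge G/2$. A union bound shows that, with high probability,
$$|C_i\cap D_{h,i}|\ge\kappa\qquad\text{for all }h\in[G]\text{ and }i\in I.\tag{18}$$

Now fix $g\ne h$. For $i\in I$ we have $G^\eta/M\le p_i\le2G^\eta/M$. For every $j\ne g$, the variable $Z_{ig}+Z_{ij}$ has variance $2+o(1)$, so
$$\mathbb P(g,j\in C_i)\le\mathbb P(Z_{ig}+Z_{ij}\ge2t_i)\lesssim p_i^2.$$
Summing over $j$ and using $Gp_i\ge1$ gives $\mathbb E[|C_i|\mathbf 1\{g\in C_i\}]\lesssim Gp_i^2$. Consequently,
$$\mathbb P\big(g\in C_i,\ |C_i|>G^{1+\eta}p_i\big)\lesssim G^{-\eta}p_i.$$
Both of these probabilities are smaller by a power of $G$ than $\mathbb P(g\in C_i)\gtrsim p_i$. The event
$$g\in C_i,\qquad h\notin C_i,\qquad|C_i|\le2G^{2\eta}\kappa$$
thus has probability $\gtrsim G^\eta/M$. These events are independent for $i\in I$, and $|I|\gtrsim M$. One of them occurs except with probability $\exp(-G^{\eta-o(1)})$, so with high probability every ordered pair $(g,h)$ has such an index $i$.

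For this index, tuples containing $i$ contribute nothing to $x_h$ on $C_i$, because $h\notin C_i$. Therefore $x_h\le\tau$ on $C_i\cap D_{h,i}$. On the same set,
$$x_g\ge w(|C_i|)\ge\frac{G^{1-4\eta}}{8\kappa^2}\ge2\tau,$$
where the last inequality is equivalent to $M\ge16G^{6\eta}$. By (18),
$$\|(x_g-x_h)_+\|\ge\sqrt\kappa\cdot\frac{G^{1-4\eta}}{16\kappa^2}=\frac{G^{-4\eta}\Delta}{16},$$
which completes the proof of (11).

## References

[1] E. L. Allwein, R. E. Schapire and Y. Singer. Reducing multiclass to binary: a unifying approach for margin classifiers. *Journal of Machine Learning Research*, 1:113–141, 2000.

[2] A. Daniely, R. Frostig and Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. *Advances in Neural Information Processing Systems*, 2016.

[3] A. Das, S. Gollapudi, R. Kumar and R. Panigrahy. On the learnability of deep random networks. arXiv:1904.03866, 2019.

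[4] T. G. Dietterich and G. Bakiri. Solving multiclass learning problems via error-correcting output codes. *Journal of Artificial Intelligence Research*, 2:263–286, 1995.

[5] D. Molitor and D. Needell. An iterative method for classification of binary data. arXiv:1809.03041, 2018.

[6] D. Needell, R. Saab and T. Woolf. Simple classification using binary data. *Journal of Machine Learning Research*, 19, 2018. arXiv:1707.01945.

[7] I. Papageorgiou, S. Nomula, A. Ganesh, S. Jaggi and P. Parag. Fundamental limits of distributed multiclass classification from simple binary decisions. arXiv:2607.19334, 2026.

[8] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[9] B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. *Advances in Neural Information Processing Systems*, 2016.

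[10] D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal*, 41:463–501, 1962.

[11] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.
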